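# Data-driven Sinkhorn Distributionally Robust Control Beyond Gaussian References

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sinkhorn ambiguity sets allow a control designer to complement a few noise samples with a reference distribution. For finite-horizon linear-quadratic problems with quadratic transport cost, Cescon, Martin, and Ferrari-Trecate reduced the design of the best linear Distributionally Robust (DR) policy to a convex program, provided that the reference is Gaussian. We extend this result to a class of references that we call *tame*, which includes the Laplace, the logistic, and certain bimodal laws. For these, we obtain an exact convex program and a randomized approximation scheme. Given access to a log-Laplace transform of the reference, the scheme needs a number of operations polynomial in the dimensions, the inverse accuracy, and scale parameters of the data and the radius. We then prove two converses for references whose disturbances are i.i.d. with a fixed nondegenerate law. If this law is not tame, finding a controller within some constant factor of the optimum is NP-hard. If it is not Gaussian, the optimal value cannot be computed in time polynomial in the input length and the number of requested bits, unless P = NP.

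## I. Introduction

A controller tuned to a handful of recorded disturbances can perform poorly on new ones. DR control reduces this risk by optimizing against all distributions in an ambiguity set, often a Wasserstein ball [6]. Sinkhorn sets [5] add an entropic penalty with respect to a reference distribution, through which the designer can state what is known about the noise beyond the samples.

Cescon, Martin, and Ferrari-Trecate [1, Theorem 1] showed that, for a Gaussian reference, the best linear policy solves a convex program with a log-determinant constraint. They later added output feedback and safety constraints [2], and studied the optimality of linear policies for Gaussian centers [3]. The approach was carried over to state estimation in [4]. For general losses, sampling methods are analyzed in [7], [8], with guarantees that depend on mixing properties of the worst-case law at a given multiplier.

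The synthesis results of both [1] and [2] require a Gaussian reference, and both papers leave other references to separate computations. Yet prior knowledge often says that the noise is bounded, impulsive, or multimodal. The dual problem stays convex for all such priors, but it contains an integral whose dimension grows with the horizon and whose integrand need not be log-concave. Convexity therefore does not settle whether a controller can be computed.

This paper makes three contributions.

1. We extend [1, Theorem 1] to all tame references, possibly correlated in time. We give an exact convex program and an approximation scheme that is polynomial in the sense of Theorem 1. For a larger class, which includes Student laws at small regularization, the same method loses only an explicit factor.
2. We show that, among nondegenerate i.i.d. disturbance references, tameness is necessary. Every other law makes near-optimal synthesis NP-hard, even with a scalar system and one sample.
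3. We show that, in the same i.i.d. setting, every non-Gaussian law makes high-precision computation of the optimal value NP-hard. Unless P = NP, no non-Gaussian analogue of the program in [1] can therefore be solved to high precision in polynomial time.

Several of our tools come from other areas. Linearizing a quadratic exponent with an auxiliary Gaussian is the Hubbard–Stratonovich transform. Its combination with a uniform bound on tilted covariances appears in [9] and, for general priors, in [10]; see also [11]. Weakly coupled bistable gadgets were used to prove hardness for Ising models in [12]. Detecting non-Gaussianity through complex zeros is the idea behind Hudson's theorem [13], and interpolation is a classical tool in counting reductions [14]. Our main new step is to show that the covariance bound either covers every multiplier needed by the control problem or yields a bistable gadget.

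**Notation.** We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$, and $\mathrm{KL}$ for relative entropy. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. A distribution is *nondegenerate* if it is not supported on an affine hyperplane. All references in this paper are nondegenerate probability distributions.

## II. Problem Formulation and Preliminaries

As in [1], the system is
$$x_{t+1}=A_tx_t+B_tu_t+E_tw_t,$$
with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, $w_t\in\mathbb R^p$, and horizon $N$. The vectors $\boldsymbol x,\boldsymbol u$ stack the states and inputs at times $0,\dots,N-1$. The uncertainty is $\boldsymbol w=(x_0,w_0,\dots,w_{N-2})\in\mathbb R^s$, where $s=d+(N-1)p$. The cost $J$ is the quadratic form of $(\boldsymbol x,\boldsymbol u)\in\mathbb R^k$, $k=N(d+m)$, defined by an arbitrary matrix $D\succeq0$.

We are given samples $\hat{\boldsymbol w}^1,\dots,\hat{\boldsymbol w}^n$ with empirical distribution $\hat{\mathbb P}_n$. Policies are linear, that is, $u_t=\sum_{j\le t}K_{t,j}x_j$.

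### A. System level synthesis

Write the stacked dynamics as $\boldsymbol x=Z\mathbf A\boldsymbol x+Z\mathbf B\boldsymbol u+\mathbf E\boldsymbol w$, where $Z$ is the block downshift. By [15], the closed-loop maps $\boldsymbol w\mapsto(\boldsymbol x,\boldsymbol u)$ of linear policies are the matrices $\Phi=\Psi\mathbf E$, where $\Psi$ stacks block lower-triangular matrices $\Psi_x,\Psi_u$ such that
$$(I-Z\mathbf A)\Psi_x-Z\mathbf B\Psi_u=I.$$
The corresponding controller is $\Psi_u\Psi_x^{-1}$. We denote this affine set of maps $\Phi$ by $\mathcal A$. In [1], the constraint is imposed directly on $\Phi$, with right-hand side $\mathbf E$. Our proofs apply to either set.

### B. Characterization of the uncertainty

*Definition 1 (Sinkhorn ambiguity set):* Fix $\epsilon>0$ and a reference $\nu$ on $\mathbb R^s$. The set $\mathbb B_{\rho,\epsilon}$ contains the distributions $\mathbb P$ such that
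$$\inf_{\gamma}\Big\{\mathbb E_\gamma\|x-z\|^2+\epsilon\,\mathrm{KL}(\gamma\,\|\,\hat{\mathbb P}_n\times\nu)\Big\}\le\rho,$$
where $\gamma$ ranges over the couplings of $\hat{\mathbb P}_n$ and $\mathbb P$.

The infimum is attained [2, Lemma 1]. The control problem is
$$V^\star=\inf_{\Phi\in\mathcal A}V(\Phi),\qquad V(\Phi)=\sup_{\mathbb P\in\mathbb B_{\rho,\epsilon}}\mathbb E_{\mathbb P}\|D^{1/2}\Phi\boldsymbol w\|^2. \tag{1}$$

For a reference in any dimension, define
$$\Lambda(b)=\log\int e^{b^\top z-\|z\|^2/\epsilon}\,d\nu(z),\qquad d\nu_b=e^{b^\top z-\|z\|^2/\epsilon-\Lambda(b)}\,d\nu .$$
The function $\Lambda$ is smooth and convex, and $\Lambda(b)\le\epsilon\|b\|^2/4$. Its gradient and Hessian are the mean and covariance of $\nu_b$. A convex function of quadratic growth has a gradient of linear growth. Hence, for fixed $b$,
$$\Lambda(b+v)-\Lambda(v)=O(1+\|v\|). \tag{2}$$

Let $\varrho(x)=\|x\|^2-\epsilon\Lambda(2x/\epsilon)\ge0$, and set
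$$b_i=\frac{2\hat{\boldsymbol w}^i}{\epsilon},\qquad \nu_i=\nu_{b_i},\qquad \rho_{\min}=\frac1n\sum_{i=1}^n\varrho(\hat{\boldsymbol w}^i),\qquad r=\frac{\rho-\rho_{\min}}\epsilon .$$

We will also use the Gibbs variational principle: for measurable $h\ge0$,
$$\log\mathbb E_{\mathbb Q}e^{h}=\sup_{\mathbb P:\ \mathrm{KL}(\mathbb P\|\mathbb Q)<\infty}\big\{\mathbb E_{\mathbb P}h-\mathrm{KL}(\mathbb P\|\mathbb Q)\big\}. \tag{3}$$

## III. Sinkhorn DR Control with Non-Gaussian References

We first introduce tame references and describe them through their densities. We then state the main theorem and its converse, and close the section with the proof of the main theorem.

*Definition 2 (Tame reference):* Let $S\succ0$ and $\kappa\ge1$. A reference is *$(S,\kappa)$-tame* at level $\epsilon$ if
$$\nabla^2\Lambda(b)\preceq S\quad\text{for all }b, \tag{4}$$
$$\liminf_{R\to\infty}\frac1{R^2}\max_{\|v\|\le R}\Big\{\frac{v^\top Sv}{\kappa}-\Lambda(v)-\Lambda(-v)\Big\}\le0. \tag{5}$$
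It is *tame* if this holds with $\kappa=1$ for some $S$.

Thus $\kappa$ compares the largest curvature of $\Lambda$ with its growth at infinity. Let $\mathcal T$ be the class of probability densities of the form $\exp(-\frac12z^\top Hz-U(z))$, where $H\succeq0$, $U$ is finite and convex, and
$$\liminf_{R\to\infty}R^{-2}\max_{\|z\|\le R}U(z)=0.$$
The following proposition is proved in Appendix A.

*Proposition 1:* The following statements hold.

1. A reference $\nu$ is tame at level $\epsilon$ if and only if the density of $\nu*\mathcal N(0,\frac\epsilon2I)$ belongs to $\mathcal T$.
2. A reference with density in $\mathcal T$ is tame at every level, with $S=(H+\frac2\epsilon I)^{-1}$.
3. Tameness at one level implies tameness at all larger levels.
4. If $\nu_x$ is Gaussian and $\nu_w$ is $(S_w,\kappa)$-tame, then $\nu_x\times\nu_w^{N-1}$ is $(S,\kappa)$-tame with $S=\mathrm{blkdiag}(S_x,S_w,\dots,S_w)$, where $S_x$ is given by point 2.

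In particular, $\kappa$ does not grow with the horizon. We can now state our main result.

**Theorem 1:** Let $\nu$ be $(S,\kappa)$-tame at level $\epsilon$. The set $\mathbb B_{\rho,\epsilon}$ is nonempty if and only if $\rho\ge\rho_{\min}$. For $\rho>\rho_{\min}$ and $g\sim\mathcal N(0,I_k)$, define
$$F(\Phi,\tau)=2\tau r+\frac{2\tau}n\sum_{i=1}^n\log\mathbb E_g\,e^{\Lambda(b_i+\tau^{-1/2}\Phi^\top D^{1/2}g)-\Lambda(b_i)},$$
and consider the program
$$\inf_{\Phi\in\mathcal A,\ \tau>0}F(\Phi,\tau)\quad\text{subject to}\quad\begin{bmatrix}\tau S^{-1}&\Phi^\top D^{1/2}\\ D^{1/2}\Phi&I\end{bmatrix}\succ0. \tag{6}$$

1. Program (6) is convex. For each $\Phi$, the infimum over feasible $\tau$ lies in $[V(\Phi),\kappa V(\Phi)]$. In particular, (6) is an exact reformulation of (1) when $\kappa=1$.
2. There is a randomized algorithm that, given $S$, the problem data, and $\delta\in(0,1)$, returns $\hat\Phi\in\mathcal A$ satisfying
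$$V(\hat\Phi)\le(1+\delta)\kappa V^\star$$
with probability at least $3/4$. Its number of operations is polynomial in $k,s,n,1/\delta,r,1/r$, and $\beta=\max_i\|S^{-1/2}\nabla\Lambda(b_i)\|$. An operation is a real arithmetic step (including a square root), a uniform or Gaussian draw, or an evaluation of $\Lambda$ or $\nabla\Lambda$.

For the product references of Proposition 1, evaluating $\Lambda$ involves only $p$-dimensional integrals and a Gaussian formula. By (4), $\beta$ grows at most linearly with the norm of the samples. In the excluded case $\rho=\rho_{\min}$, the ambiguity set is a singleton and (1) is a least-squares problem.

*Remark 1 (Comparison with the Gaussian case):* If $\nu$ is Gaussian with covariance $\Sigma$, then $\kappa=1$ and $S^{-1}=\frac2\epsilon I+\Sigma^{-1}$. With $\tau=\lambda\epsilon/2$, the constraint in (6) reads $\Phi^\top D\Phi\prec\lambda(I+\frac\epsilon2\Sigma^{-1})$. Moreover, $F$ is the objective of [1, Theorem 1] after elimination of the auxiliary variables.

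The next theorem shows that neither tameness nor the polynomial dependence on $1/\delta$ is an artifact of our method. It is stated in the Turing model and proved in Appendices D–F.

**Theorem 2:** Fix a rational $\epsilon>0$ and a nondegenerate distribution $\nu_w$ on $\mathbb R^p$. Consider the instances of (1) with rational data, arbitrary $D\succeq0$, and reference $\nu_x\times\nu_w^{N-1}$, where the Gaussian $\nu_x$ is part of the input.

1. If $\nu_w$ is not tame at level $\epsilon$, there is $\delta_0>0$ such that finding $\Phi\in\mathcal A$ with $V(\Phi)\le(1+\delta_0)V^\star$ is NP-hard.
2. If $\nu_w$ is not Gaussian, no algorithm computes $V^\star$ within $2^{-\ell}$ in time polynomial in $\ell$ and the input length, unless P = NP.

Both statements remain true when $d=m=n=1$, $1\le r\le CN$, and $\|\hat{\boldsymbol w}^1\|^2\le CN$, for a constant $C$ depending on $\nu_w$ and $\epsilon$.

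### A. Auxiliary results and proof of the main theorem

The first lemma is the duality result of [5], combined with the Hubbard–Stratonovich transform. A short proof is included in Appendix B.

*Lemma 1:* For every reference $\nu$,
$$\mathbb B_{\rho,\epsilon}=\Big\{\frac1n\sum_i\mathbb P_i:\ \frac1n\sum_i\mathrm{KL}(\mathbb P_i\|\nu_i)\le r\Big\}. \tag{7}$$
If $r>0$, then $V(\Phi)=\inf_{\tau>0}F(\Phi,\tau)$. Moreover, with the supremum taken over laws of finite relative entropy,
$$F(\Phi,\tau)=2\tau r+\sup_{\mathbb P_1,\dots,\mathbb P_n}\frac1n\sum_i\Big(\mathbb E_{\mathbb P_i}\|D^{1/2}\Phi\boldsymbol w\|^2-2\tau\,\mathrm{KL}(\mathbb P_i\|\nu_i)\Big). \tag{8}$$

The second lemma is a standard consequence of log-concave sampling, proved in Appendix C.

*Lemma 2:* Let $\varphi:\mathbb R^k\to\mathbb R$ be smooth, with $\varphi(0)=0$, $\|\nabla\varphi(0)\|\le\beta$, and $0\preceq\nabla^2\varphi\preceq(1-\alpha)I$ for some $\alpha\in(0,1)$. Given evaluations of $\varphi$ and $\nabla\varphi$, one can estimate $\log\mathbb E_ge^{\varphi(g)}$ within $\omega$, with failure probability at most $\pi_0$. The number of operations is polynomial in $k,\beta,1/\alpha,1/\omega$, and $1/\pi_0$.

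*Proof of Theorem 1:* The feasibility condition follows from (7). By (8), $F$ is a supremum of convex functions of $(\Phi,\tau)$, so (6) is convex. The same formula shows that $F-2\tau r$ is nonnegative and nonincreasing in $\tau$. Therefore,
$$F(\Phi,\tau')\le F(\Phi,\tau)+2r(\tau'-\tau)\le\frac{\tau'}{\tau}F(\Phi,\tau)\qquad\text{for }\tau'\ge\tau. \tag{9}$$

*Exactness.* Set $G=D^{1/2}\Phi S^{1/2}$. The constraint in (6) says that $\tau>\|G\|^2$. We claim that
$$F(\Phi,\tau)<\infty\quad\Longrightarrow\quad\|G\|^2\le\kappa\tau. \tag{10}$$
Take a unit vector $e\in\mathbb R^k$ and put $v=\tau^{-1/2}\Phi^\top D^{1/2}e$. For all $t$ and $z$,
$$\pm t\,v^\top z\le\frac{t^2}2+\frac{\|D^{1/2}\Phi z\|^2}{2\tau}.$$
By (3) and (8), the exponential of the last term is $\nu_1$-integrable. Hence $\Lambda(b_1\pm tv)\le t^2/2+O(1)$. By (2), $\Lambda(tv)+\Lambda(-tv)\le t^2+O(t)$ as $t\to\infty$. Condition (5) now gives $v^\top Sv\le\kappa$, that is, $\|G^\top e\|^2\le\kappa\tau$. This proves (10).

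Consequently, whenever $F(\Phi,\tau)$ is finite and $\kappa'>\kappa$, the multiplier $\kappa'\tau$ is feasible. By (9), its objective value is at most $\kappa'F(\Phi,\tau)$. Together with Lemma 1, this proves point 1.

*A better conditioned problem.* Since $F$ depends on $\Phi$ only through $G$, we may define
$$f(G)=\inf\{F(\Phi,\tau):\ \tau>0,\ \tau\ge(1+\delta)\|G\|^2\}.$$
This function is convex, and (9)–(10) give
$$V(\Phi)\le f(G)\le(1+\delta)\kappa V(\Phi). \tag{11}$$

Let $\varphi_i(g)$ be the $i$th exponent in the definition of $F$. Put $L=G/\sqrt\tau$ and $\mu_i=S^{-1/2}\nabla\Lambda(b_i)$. By (4),
$$\varphi_i(0)=0,\qquad\nabla\varphi_i(0)=L\mu_i,\qquad0\preceq\nabla^2\varphi_i\preceq LL^\top. \tag{12}$$
For $G\ne0$ and $\tau=2\|G\|_F^2$, Gaussian integration yields
$$\log\mathbb E e^{\varphi_i(g)}\le-\tfrac12\log\det(I-LL^\top)+\tfrac12\mu_i^\top L^\top(I-LL^\top)^{-1}L\mu_i\le\tfrac12(1+\beta^2).$$
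With $C_0=4r+2+2\beta^2$, we obtain
$$\frac{2r}s\|G\|_F^2\le f(G)\le C_0\|G\|_F^2. \tag{13}$$

The matrices $G$ arising from $\Phi\in\mathcal A$ form an affine space. Compute its element $G_0$ of least Frobenius norm; in all computations, Cholesky factors can replace matrix square roots. If $G_0=0$, the corresponding controller is optimal. Otherwise, rescale $D$ so that $\|G_0\|_F=1$.

Introduce orthonormal coordinates $y\in\mathbb R^j$, $j\le ks$, centered at $G_0$, so that $\|G\|_F^2=1+\|y\|^2$. By (13), the minimum $f^\star$ of $f$ is at least $2r/s$. It is attained in the ball of radius $R=\sqrt{sC_0/(2r)}\ge1$. Convexity and (13) on the ball of radius $3R$ show that $f$ is Lipschitz on the ball of radius $2R$, with constant $L_0=10C_0R$.

*Evaluating $f$.* Since $F\ge2\tau r$, only multipliers $\tau\le C_0\|G\|_F^2/(2r)$ matter. By (9), rounding $\tau$ upward to a multiple of $\omega/(4r)$ increases $F$ by at most $\omega/2$. At every grid point with $\tau I\succeq(1+\delta)G^\top G$, relation (12) permits the use of Lemma 2 with $\alpha=\delta/2$. We estimate each logarithm within $\omega/(4\tau)$ and minimize over the grid. This evaluates $f$ within $\omega$ on the ball of radius $2R$, using polynomially many operations.

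*Minimizing $f$.* We use randomized smoothing, in the spirit of [18]. Let $U$ be uniform on $[-1,1]^j$, let $0<h\le R/\sqrt j$, and set $f_h(y)=\mathbb Ef(y+hU)$. For $\|y\|\le R$, we have $|f_h(y)-f(y)|\le L_0h\sqrt j$ and
$$\partial_lf_h(y)=\frac1{2h}\mathbb E\big[f(y+hU^{l,+})-f(y+hU^{l,-})\big],$$
where $U^{l,\pm}$ is $U$ with its $l$th entry replaced by $\pm1$.

Suppose first that every evaluation has error at most $\omega\le L_0h$. One draw of $U$ then gives a gradient estimate of norm at most $2L_0\sqrt j$ and bias at most $\omega\sqrt j/h$. Run $T$ projected gradient steps on the ball of radius $R$, starting from zero, with step size $R/(2L_0\sqrt{jT})$. Telescoping the squared distances to a minimizer of $f$ shows that the average iterate $\bar y$ satisfies
$$\mathbb Ef(\bar y)-f^\star\le2L_0R\sqrt{j/T}+\frac{2R\omega\sqrt j}h+2L_0h\sqrt j.$$
Polynomial values of $1/h$, $1/\omega$, and $T$ make the right-hand side at most $\delta r/(4s)\le\delta f^\star/8$. By Markov's inequality, $f(\bar y)\le(1+\delta)f^\star$ with probability at least $7/8$.

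Finally, choose the failure probabilities of the evaluations to sum to at most $1/8$. The actual run then agrees, with probability at least $7/8$, with a run in which failed evaluations are replaced by exact ones. By (11), a map $\hat\Phi$ corresponding to $\bar y$ satisfies $V(\hat\Phi)\le(1+\delta)^2\kappa V^\star$ with probability at least $3/4$. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

## IV. Examples

We illustrate the results analytically for i.i.d. scalar disturbance references and a Gaussian reference on the initial state.

*1) Exact reformulations.* The Laplace and logistic densities belong to $\mathcal T$, as do the densities proportional to $e^{-|z|^a}$ with $1\le a\le2$. Hence (6) is exact for them at every $\epsilon$. For the Laplace law with scale $\sigma$, the required oracle is explicit:
$$e^{\Lambda(b)}=\frac{\sqrt{\pi\epsilon}}{2\sigma}\sum_\pm e^{\epsilon c_\pm^2/4}\,\mathsf N\big(c_\pm\sqrt{\epsilon/2}\big),\qquad c_\pm=\pm b-\frac1\sigma,$$
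where $\mathsf N$ is the standard normal distribution function.

*2) A threshold in the regularization.* Consider the equal mixture of two Laplace laws with the same scale, centered at $\pm a$, $a>0$. If $\epsilon\ge2a^2$, the equal mixture of $\mathcal N(\pm a,\epsilon/2)$ is log-concave. Its convolution with a Laplace law is log-concave with exponential tails, so the reference is tame.

As $\epsilon\to0$, the smoothed density converges pointwise to one that is not log-concave. All densities in $\mathcal T$ are log-concave, so tameness fails for small $\epsilon$. By Proposition 1, there is thus a threshold $\epsilon_c\in(0,2a^2]$. Above it, Theorem 1 applies with $\kappa=1$. At every rational level below it, near-optimal synthesis is NP-hard.

*3) Hard references.* The following laws are not tame at any level.

- *Bounded support.* Here $\Lambda(v)=O(1+|v|)$, which violates (5).
- *Non-Gaussian finite Gaussian mixtures.* If the smoothed density belonged to $\mathcal T$, then $H$ would be the inverse of its largest component variance. The convex function $U$ would be bounded above by an affine function, and hence affine. The law would then be Gaussian.
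- *The exponential law.* Here $\sup_b\Lambda''(b)=\epsilon/2$, while $\Lambda(v)+\Lambda(-v)=\epsilon v^2/4+O(1+|v|)$. The best constant is $\kappa=2$, so log-concavity alone does not imply tameness.
- *Student laws.* The smoothed density has no exponential moment, so it is not log-concave.

The loss in Theorem 1 can nevertheless be small. For a Student law with $a$ degrees of freedom and unit scale, the second derivative of the negative log-density is at least $-c$, where $c=(a+1)/(8a)$. If $\epsilon c<2$, the Brascamp–Lieb inequality gives (4) with $S=(2/\epsilon-c)^{-1}$. Since $\Lambda(v)=\epsilon v^2/4-o(v^2)$, we may take $\kappa=(1-\epsilon c/2)^{-1}$. For $a=3$ and $\epsilon=0.1$, this equals $120/119$, independently of the system, horizon, samples, and radius.

## V. Conclusion

We have extended convex synthesis of linear Sinkhorn DR controllers from Gaussian to tame references, together with a randomized approximation scheme. For nondegenerate i.i.d. disturbance references, every law that is not tame makes near-optimal synthesis NP-hard, and every non-Gaussian law makes high-precision evaluation NP-hard. We have not optimized the degree of the polynomial in Theorem 1 or tested the method numerically. The best achievable approximation factor for a given non-tame reference remains open.

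## Appendix

We use the Brascamp–Lieb inequality [17] in the following form. If a density is proportional to $\exp(-\frac12z^\top S^{-1}z-U(z))$ with $S\succ0$ and $U$ convex, then $\mathrm{Var}(h)\le\mathbb E[\nabla h^\top S\nabla h]$ for smooth $h$. In particular, its covariance is at most $S$.

### A. Proof of Proposition 1

The density $p_\epsilon$ of $\nu*\mathcal N(0,\frac\epsilon2I)$ satisfies
$$-\log p_\epsilon(x)=\|x\|^2/\epsilon-\Lambda(2x/\epsilon)+\text{const}.$$
Relate $S$ and $H$ by $H=\frac2\epsilon I-\frac4{\epsilon^2}S$, and let $h(b)=\frac12b^\top Sb-\Lambda(b)$. Then
$$-\log p_\epsilon(x)=\tfrac12x^\top Hx+h(2x/\epsilon)+\text{const}.$$

Condition (4) says that $h$ is convex, and it forces $S\succ0$ by nondegeneracy. A convex function has an affine minorant. Hence, under (4), condition (5) with $\kappa=1$ is equivalent to $\liminf_R R^{-2}\max_{\|b\|\le R}h(b)=0$. Together with $\Lambda(b)\le\epsilon\|b\|^2/4$, it also implies $S\preceq\frac\epsilon2I$, that is, $H\succeq0$. This proves point 1.

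For point 2, the Brascamp–Lieb inequality gives (4). Restricting the integral that defines $\Lambda(b)$ to the unit ball around $Sb$ gives
$$\Lambda(b)\ge\tfrac12b^\top Sb-\max_{\|z\|\le\|S\|\|b\|+1}U(z)-\text{const},$$
which implies (5).

For point 3, let $\epsilon'>\epsilon$. By points 1 and 2, $p_\epsilon$ is tame at level $\epsilon'-\epsilon$. By point 1, $p_{\epsilon'}\in\mathcal T$, so $\nu$ is tame at level $\epsilon'$.

For point 4, $\Lambda$ is a sum over blocks, which gives (4). In (5), the Gaussian block contributes at most a constant. Each other block contributes at most the corresponding maximum for $\nu_w$. ∎

### B. Proof of Lemma 1

We have $d\nu_i/d\nu=\exp\big((\varrho(\hat{\boldsymbol w}^i)-\|z-\hat{\boldsymbol w}^i\|^2)/\epsilon\big)$. A coupling whose conditional law given $\hat{\boldsymbol w}^i$ is $\mathbb P_i$ therefore has regularized cost
$$\rho_{\min}+\frac\epsilon n\sum_i\mathrm{KL}(\mathbb P_i\|\nu_i).$$
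If samples coincide, averaging their laws $\mathbb P_i$ preserves the mixture and does not increase this expression. This proves (7).

The identity $e^{\|y\|^2/2}=\mathbb E_ge^{g^\top y}$ and Tonelli's theorem show that the $i$th expectation in $F$ equals $\mathbb E_{\nu_i}\exp(\|D^{1/2}\Phi\boldsymbol w\|^2/(2\tau))$. Thus (3) gives (8). This expectation is finite for large $\tau$, because $\mathbb E_{\nu_i}e^{\|\boldsymbol w\|^2/(2\epsilon)}<\infty$.

Let $v(r')$ be the worst-case cost of $\Phi$ when the budget in (7) is $r'\ge0$. This function is finite, concave, and nondecreasing. By (8),
$$F(\Phi,\tau)=\sup_{r'\ge0}\{v(r')+2\tau(r-r')\}\ge v(r).$$
At $r>0$, the function $v$ has a supergradient $\lambda\ge0$. If $\lambda>0$, equality holds at $2\tau=\lambda$. If $\lambda=0$, then $F\le v(r)+2\tau r$, and we let $\tau\to0$. ∎

### C. Proof of Lemma 2

For $t\in[0,1]$, let $U_t(g)=\|g\|^2/2-t\varphi(g)$, and let $\mathbb Q_t$ have density proportional to $e^{-U_t}$. Then $\alpha I\preceq\nabla^2U_t\preceq I$ and
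$$\log\mathbb E_ge^{\varphi(g)}=\int_0^1\mathbb E_{\mathbb Q_t}\varphi\,dt.$$
Under $\mathbb Q_t$, integration by parts gives
$$k=\mathbb E[g^\top\nabla U_t(g)]\ge\alpha\mathbb E\|g\|^2-\beta\mathbb E\|g\|.$$
Hence $\mathbb E\|g\|^2\le B^2$, where $B^2=2k/\alpha+\beta^2/\alpha^2$. Since $\|\nabla\varphi(g)\|\le\beta+\|g\|$, the Brascamp–Lieb inequality yields
$$\mathbb E_{\mathbb Q_t}\varphi^2\le B_1^2:=(\beta B+B^2/2)^2+(\beta+B)^2/\alpha.$$

Consider the iteration $g_{l+1}=g_l-h\nabla U_t(g_l)+\sqrt{2h}\,\xi_l$, with $g_0=0$, $0<h\le1$, and independent standard Gaussian $\xi_l$. By [16, Theorem 1], the 2-Wasserstein distance between the law of $g_l$ and $\mathbb Q_t$ is at most
$$(1-\alpha h)^lB+2\sqrt{hk}/\alpha.$$
Polynomially many steps make this at most a prescribed $\omega'$.

Draw $t$ uniformly, run the iteration, and record the final value of $\varphi$. Average $T$ independent such values. Coupling each output with an exact sample bounds the expected absolute error by $\omega'(\beta+B+\omega')+B_1/\sqrt T$. Making this at most $\omega\pi_0$ and applying Markov's inequality proves the claim. ∎

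### D. Tools for Theorem 2

The central step is to extract a one-dimensional obstruction from any failure of tameness.

*Lemma 3:* Suppose that $\nu_w$ is not tame. Then there are rational vectors $\hat z_j,v_j$, $j\in[j_0]$, with the following property. Let all $z_j,z_j'$ be independent, with $z_j,z_j'\sim(\nu_w)_{2\hat z_j/\epsilon}$, and set
$$X=\sum_jv_j^\top(z_j-z_j'),\qquad\chi(t)=\log\mathbb Ee^{tX}.$$
Then $\chi''(0)>\limsup_{t\to\infty}2\chi(t)/t^2$.

*Proof:* Here $\Lambda$ refers to $\nu_w$. Define
$$\Lambda_e(v)=\Lambda(v)+\Lambda(-v)-2\Lambda(0),\qquad\Theta(v_1,\dots,v_{j_0})=\limsup_{t\to\infty}t^{-2}\sum_j\Lambda_e(tv_j).$$
By (2), the desired inequality is
$$\sum_jv_j^\top\nabla^2\Lambda(2\hat z_j/\epsilon)v_j>\Theta(v_1,\dots,v_{j_0}).$$
The function $\Theta$ is finite and convex, so both sides are continuous. It therefore suffices to find real vectors.

Suppose that none exist, and let $\psi(v)=\sup_bv^\top\nabla^2\Lambda(b)v$. For every finite family,
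$$\sum_j\psi(v_j)\le\Theta(v_1,\dots,v_{j_0})<\infty. \tag{14}$$
As a finite supremum of norms, $\sqrt\psi$ is a norm. Taylor's formula gives $\Lambda(b+v)+\Lambda(b-v)\le2\Lambda(b)+\psi(v)$. Applying this at $b=\pm tu$ and at $b=0$, we get
$$\Lambda_e(t(u+v))+\Lambda_e(t(u-v))\le2\Lambda_e(tu)+2t^2\psi(v)\le2t^2(\psi(u)+\psi(v)).$$
By (14), $\psi(u+v)+\psi(u-v)\le2\psi(u)+2\psi(v)$. Substituting $(u+v,u-v)$ for $(u,v)$ gives the reverse inequality. The norm $\sqrt\psi$ thus satisfies the parallelogram law. By the Jordan–von Neumann theorem, $\psi(v)=v^\top Sv$ for some $S\succ0$, and (4) holds.

The function $h(v)=v^\top Sv-\Lambda_e(v)$ is even, convex, and nonnegative. Applying (14) to the standard basis gives $\liminf_t t^{-2}\sum_jh(te_j)=0$. The ball of radius $t/\sqrt p$ lies in the convex hull of the points $\pm te_j$. Hence (5) holds with $\kappa=1$, a contradiction. ∎

We also need two elementary inequalities. Call $\varphi:\mathbb R\to[-\infty,\infty)$ a *double well* if it is even and upper semicontinuous, satisfies $\varphi(y)\le C-cy^2$ for some $c>0$, and has $\varphi(0)<\sup\varphi$. Let $\mu>0$ be its largest maximizer, and let $\Delta=\varphi(\mu)-\varphi$. For each $\omega>0$, there is $C_\omega$ such that
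$$(|y|-\mu)_+^2\le\omega+C_\omega\Delta(y). \tag{15}$$
Indeed, on $|y|\ge\mu+\sqrt\omega$, the ratio $\Delta(y)/y^2$ is positive, lower semicontinuous, and bounded away from zero at infinity.

Next, if a quadratic form satisfies $|q(z)|\le C\|z\|^2$ in an inner-product norm, then Young's inequality gives
$$q(z)\le q(\bar z)+\omega\|\bar z\|^2+(C+C^2/\omega)\|z-\bar z\|^2. \tag{16}$$

Finally, by [19], [20], there are an integer $d_0$ and a rational $\gamma\in(0,1)$ such that the following tasks are NP-hard on graphs with $M$ vertices and degree at most $d_0$.

- **(IS)** Given a rational $c_0\in[0,M]$, distinguish $\alpha\ge c_0+\gamma M$ from $\alpha\le c_0-\gamma M$, where $\alpha$ is the independence number.
- **(MC)** Estimate $\max_{\sigma\in\{\pm1\}^M}\sigma^\top\mathcal L\sigma$ within $\gamma M$, where $\mathcal L$ is the graph Laplacian divided by $2d_0$. Note that $0\preceq\mathcal L\preceq I$.

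We may assume that $M$ is large. Each reduction below stores finitely many rational constants that depend only on $\nu_w$ and $\epsilon$, so no computability assumption on $\nu_w$ is needed.

### E. Proof of point 1 of Theorem 2

*The gadget.* Take $X$ and $\chi$ from Lemma 3, and let $\mathcal I(y)=\sup_t\{ty-\chi(t)\}$. Since $X$ is symmetric, $\mathcal I$ is even and $\mathcal I(0)=0$. Choose $1/\chi''(0)<\theta<\theta'$ such that $\chi(t)\le t^2/(2\theta')+C$ for all $t$. Then $\mathcal I(y)\ge\theta'y^2/2-C$.

The bound $\mathcal I(y)\ge\theta y^2/2$ cannot hold everywhere, as it would imply $\chi(t)\le t^2/(2\theta)$. Therefore $\varphi(y)=\theta y^2/2-\mathcal I(y)$ is a double well, with
$$\Delta(y)=\mathcal I(y)-\mathcal I(\mu)-\tfrac\theta2(y^2-\mu^2)\ge0. \tag{17}$$
This shows that $\theta\mu$ is a subgradient of $\mathcal I$ at $\mu$, and hence that $\chi'(\theta\mu)=\mu$. Tilting the law of $(z_j,z_j')_j$ by $e^{\pm\theta\mu X}$ thus gives $X$ the mean $\pm\mu$, at relative entropy $\mathcal I(\mu)$.

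*The system.* Given an instance of (IS), use the scalar plant $x_{t+1}=u_t+E_tw_t$ with $N-1=4j_0M^2$. Divide time into $2M^2$ groups of $2j_0$ steps. In each group, assign two steps to every $j$, with $E_t=\pm v_j^\top$ and sample $\hat w_t=\hat z_j$. Under $\nu_1$, the sums of $x_{t+1}-u_t$ over the groups are independent copies of $X$. Let $Y_0$ be the average of $M^2$ of these sums. Let $Y_1,\dots,Y_M$ be averages of disjoint sets of $M$ remaining sums.

Let $\omega\in(0,\mu/2)$ be a small constant, to be chosen last. Take a rational $\tilde\mu$ with $|\tilde\mu-\mu|\le\omega$, and set $\nu_x=\mathcal N(\tilde\mu,M^{-3})$ and $\hat x_0=\tilde\mu$. The initial state then contributes at most $M^{-3}$ to $\rho_{\min}$.

Write $\varrho_w$ for the function $\varrho$ of $\nu_w$. Choose a rational $\tilde\rho$ that exceeds $2\sum_j\varrho_w(\hat z_j)+\epsilon\mathcal I(\mu)$ by an amount in $(0,\epsilon\omega]$, and set $\rho=2M^2\tilde\rho$. For large $M$,
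$$2M^2\mathcal I(\mu)\le r\le2M^2(\mathcal I(\mu)+\omega). \tag{18}$$
Since $\mathcal I(\mu)>0$, the instance satisfies the size restrictions of the theorem.

*The cost.* For any function $h$, write $\langle h(Y)\rangle=h(Y_0)+M^{-1}\sum_{l\ge1}h(Y_l)$. Set
$$z=(x_0,Y),\qquad\|z\|_*^2=x_0^2+\langle Y^2\rangle,\qquad\xi_l=(x_0+Y_l)/2.$$
With $\mathcal E$ denoting the edge set, define
$$q(z)=\frac1M\Big[(x_0-\xi_0)\sum_{l\ge1}\xi_l-\sum_{\{l,l'\}\in\mathcal E}\xi_l\xi_{l'}+c_0x_0\xi_0\Big],$$
$$J=\|z\|_*^2+\eta\big[q(z)+\gamma(u_0-\xi_0)^2\big].$$
Also let $q_K(z)=q(z)+\gamma(Kx_0-\xi_0)^2$. The degree bound gives a constant $C_1$ such that $|q|$, $|q_0|$, and $|q_1|$ are at most $C_1\|z\|_*^2$. For rational $0<\eta\le1/C_1$, the cost $J$ is thus a rational positive semidefinite form in $(\boldsymbol x,\boldsymbol u)$.

Let $K^\star=0$ if $\alpha\ge c_0+\gamma M$, and $K^\star=1$ otherwise. Put $q^\star=\mu^2\max\{\alpha,c_0\}/M$. When $x_0=\mu$ and $Y\in\{\pm\mu\}^{M+1}$, each $\xi_l/\mu$ is binary. The maximum of $q$ over these points is $\mu^2\alpha/M$ if $\xi_0=0$, and $\mu^2c_0/M$ if $\xi_0=\mu$. By the gap in (IS), the maximum of $q_{K^\star}$ is $q^\star$.

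Since $q_{K^\star}$ is convex in each $Y_l$ separately, the bound $q_{K^\star}\le q^\star$ extends to $x_0=\mu$ and $Y\in[-\mu,\mu]^{M+1}$. For arbitrary $z$, obtain $\bar z$ by replacing $x_0$ with $\mu$ and clipping each $Y_l$ to $[-\mu,\mu]$. Then $\|\bar z\|_*^2\le3\mu^2$, and (15)–(16) give
$$q_{K^\star}(z)\le q^\star+\frac{\gamma\mu^2}{16}+C_2\big[(x_0-\mu)^2+\langle\Delta(Y)\rangle\big], \tag{19}$$
where $C_2$ does not depend on $M$, $\eta$, or our choice of $\omega$. Fix a positive rational $\eta\le\min\{1,1/C_1,2/(\theta C_2)\}$.

*Upper bound for the correct gain.* Let $\mathrm{KL}(\mathbb P\|\nu_1)\le r$. If $\bar X$ is an average of $j$ independent copies of $X$, Chernoff's bound gives $\Pr(j\mathcal I(\bar X)>t)\le2e^{-t}$. Integrating this tail yields $\mathbb Ee^{(1-1/M)j\mathcal I(\bar X)}\le2M$. By independence under $\nu_1$ and (3),
$$(1-1/M)M^2\,\mathbb E_{\mathbb P}\langle\mathcal I(Y)\rangle\le r+(M+1)\log(2M).$$
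Combining this with (17)–(18), we obtain, uniformly in $\mathbb P$ as $M\to\infty$,
$$\mathbb E_{\mathbb P}\langle Y^2\rangle\le2\mu^2-\frac2\theta\mathbb E_{\mathbb P}\langle\Delta(Y)\rangle+O(\omega)+o(1). \tag{20}$$

Under $\nu_1$, the initial state is Gaussian with mean $\tilde\mu$ and variance at most $M^{-3}$. Applying (3) to $M^3(x_0-\tilde\mu)^2/4$ gives $\mathbb E_{\mathbb P}(x_0-\tilde\mu)^2\le4(r+1)/M^3=o(1)$.

Now take $u_0=K^\star x_0$. By the choice of $\eta$, the negative term in (20) absorbs the term containing $\Delta$ in (19). Hence
$$V^\star\le3\mu^2+\eta q^\star+\frac{\eta\gamma\mu^2}{16}+O(\omega)+o(1). \tag{21}$$

*Lower bound for a wrong gain.* Consider any linear policy with $|K_{0,0}-K^\star|\ge1/2$. Choose $Y^\star\in\{\pm\mu\}^{M+1}$ such that $q(\mu,Y^\star)=q^\star$ and $(\mu+Y_0^\star)/2=K^\star\mu$. Tilt each group so that $Y$ has mean $Y^\star$, and leave $x_0$ unchanged. The resulting law has relative entropy $2M^2\mathcal I(\mu)$, so it belongs to $\mathbb B_{\rho,\epsilon}$ by (7) and (18).

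Under this law, $|\mathbb E(u_0-\xi_0)|\ge(\tilde\mu-\omega)/2$. Since $J$ is convex, Jensen's inequality gives
$$V(\Phi)\ge3\mu^2+\eta q^\star+\frac{\eta\gamma\mu^2}4-O(\omega). \tag{22}$$

For small $\omega$ and large $M$, the bounds (21) and (22) differ by at least $\eta\gamma\mu^2/8$, and $V^\star\le5\mu^2$. Set $\delta_0=\eta\gamma/50$. Every $(1+\delta_0)$-optimal policy then has $|K_{0,0}-K^\star|<1/2$, so its first gain decides (IS). ∎

### F. Proof of point 2 of Theorem 2

Suppose that an algorithm as in the statement exists. For $v\in\mathbb R^p$, define the entire function
$$\Omega(t)=\int e^{tv^\top w-\|w\|^2/\epsilon}d\nu_w(w),\qquad|\Omega(t)|\le e^{\epsilon\|v\|^2(\operatorname{Re}t)^2/4}. \tag{23}$$
If $\Omega$ has no zero, Hadamard's factorization theorem makes it the exponential of a polynomial of degree at most two. If this held for every rational $v$, all rational projections of $(\nu_w)_0$ would be Gaussian. By continuity of characteristic functions, $(\nu_w)_0$ would be Gaussian, and so would $\nu_w$. We may therefore fix a rational $v\ne0$ for which $\Omega$ has a complex zero. Set $\theta=1/(8\epsilon\|v\|^2)$.

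Use the plant $x_{t+1}=v^\top w_t$ for $T=N-1$ steps, and let $X=(x_1,\dots,x_T)$. For a rational matrix $0\preceq\Gamma\preceq8\theta I$, define
$$\Xi(a)=\int\exp\Big(a^\top X+\tfrac12X^\top\Gamma X-\frac1\epsilon\sum_t\|w_t\|^2\Big)d\nu_w^{T},\qquad a\in\mathbb C^T.$$
Since $X^\top\Gamma X\le\sum_t\|w_t\|^2/\epsilon$, this function is entire and
$$|\Xi(a)|\le e^{\epsilon\|v\|^2\|\operatorname{Re}a\|^2/2}. \tag{24}$$
We show that $\Xi(a)$ can be computed within $2^{-\ell}$ in polynomial time whenever the entries of $a$ have rational real and imaginary parts bounded by a fixed constant. We then use this to solve (MC).

*Real arguments.* Take the sample $\hat w_t=\epsilon a_{t+1}v/2$, the reference $\nu_x=\mathcal N(\hat x_0,\epsilon/2)$, and the cost
$$J=\frac{x_0^2}{2\epsilon}+\frac12X^\top\Gamma X\le\frac{\|\boldsymbol w\|^2}{2\epsilon}.$$
This cost does not depend on the controller. The quantity $\rho_{\min}$ does not depend on $\hat x_0$, and $\rho_{\min}+\epsilon\le\rho_1:=CT$ for a fixed integer $C$. Choose $\hat x_0=\lceil3\sqrt{\rho_1}\rceil$.

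By (3), (7), and a Gaussian integral in $x_0$,
$$\max_{\rho\ge\rho_{\min}}\Big\{V^\star(\rho)-\frac\rho\epsilon\Big\}=\log\Xi(a)-\frac1\epsilon\sum_t\|\hat w_t\|^2+\frac{2\hat x_0^2}{3\epsilon}+\frac12\log\frac23. \tag{25}$$
A maximizer $\rho^\star$ is the Sinkhorn discrepancy of the law proportional to $e^J\nu_1$. Under this law, $x_0$ has mean $4\hat x_0/3$. Hence $\rho^\star\ge\hat x_0^2/9\ge\rho_1$.

Every law in the ambiguity set satisfies $\mathbb E\|\boldsymbol w\|^2\le(\sqrt\rho+\|\hat{\boldsymbol w}^1\|)^2$. It follows that
$$V^\star(\rho)-\rho/\epsilon\le(2\|\hat{\boldsymbol w}^1\|^2-\rho/3)/\epsilon.$$
The maximum in (25) is at least $-\rho_1/\epsilon$, so $\rho^\star\le\rho_2:=6\|\hat{\boldsymbol w}^1\|^2+3\rho_1=O(T)$.

All radii in $[\rho_1,\rho_2]$ satisfy the restrictions of the theorem. On this interval, $V^\star$ is concave, with slope between $0$ and $V^\star(\rho_1)/\epsilon=O(T)$. Ternary search with evaluation error $\omega$ loses at most $2\omega$ in the maximum at each step. The assumed algorithm therefore computes (25) to any number of bits in polynomial time. By (24), the same holds for $\Xi(a)$.

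*Complex arguments.* Let $h(t)=\Xi(\operatorname{Re}a+t\operatorname{Im}a)$, so that $h(\mathrm i)=\Xi(a)$. By (24), $|h(t)|\le e^{O(T)}$ for $|t|\le10$. Interpolate $h$ at the real points $0,1/j,\dots,1$. Hermite's remainder formula on the circle $|t|=10$ bounds the error at $\mathrm i$ by $e^{O(T)}(\sqrt2/9)^{j+1}$. The absolute values of the Lagrange weights at $\mathrm i$ sum to at most $(2\sqrt2\,j)^j/j!\le8^j$. Hence $j=O(T+\ell)$ nodes, each evaluated to $O(T+\ell)$ bits, suffice.

*Reduction from (MC).* For $c\in\mathbb C$ and real $y$, let
$$\varphi(y)=2\log|\Omega(c+y)\Omega(c-y)|-\frac{y^2}{2\theta}.$$
This function is even, and (23) gives $\varphi(y)\le C-3y^2/(8\theta)$. If $c$ is a zero of $\Omega$, then $\varphi(0)=-\infty<\varphi(y_1)$ for some $y_1$. The inequality $\varphi(0)<\varphi(y_1)$ persists under small perturbations of $c$. We can thus fix $c$ with rational real and imaginary parts such that $\varphi$ is a double well. Let $\mu$ and $\Delta$ be as in Appendix D.

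Given a graph, take $T=4M^2$ and assign $M$ quadruples of time steps to each vertex. In every quadruple, use the entries $(c,\bar c,c,\bar c)$ for $a$ and the signs $(+,+,-,-)$. Let $Y_l$ be the signed sum of the entries of $X$ assigned to vertex $l$. For a rational $\eta\in(0,1/2]$, define $\Gamma$ by
$$X^\top\Gamma X=\frac\theta MY^\top(I-\eta\mathcal L)^{-1}Y.$$
Since $\|Y\|^2\le4M\|X\|^2$, we have $0\preceq\Gamma\preceq8\theta I$.

Write $e^{X^\top\Gamma X/2}=\mathbb Ee^{y^\top Y}$, where $y\sim\mathcal N(0,\frac\theta M(I-\eta\mathcal L)^{-1})$. Fubini's theorem applies because $\Xi(\operatorname{Re}a)<\infty$. Using $\Omega(\bar t)=\overline{\Omega(t)}$, we obtain
$$\Xi(a)=C_M\int e^{M\mathcal H(y)}dy,\qquad\mathcal H(y)=\sum_l\varphi(y_l)+\frac\eta{2\theta}y^\top\mathcal Ly,$$
where $C_M>0$ and $|\log C_M|=O(M\log M)$.

Let $q^\star$ be the maximum in (MC), attained at $\sigma^\star$, and set $\mathcal H^\star=M\varphi(\mu)+\eta\mu^2q^\star/(2\theta)$. The function $\varphi$ is smooth near $\pm\mu$. Hence $\mathcal H\ge\mathcal H^\star-O(1)$ on the cube of half-side $1/M$ around $\mu\sigma^\star$, and
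$$\log\Xi(a)\ge M\mathcal H^\star-O(M\log M). \tag{26}$$

Conversely, convexity gives $y^\top\mathcal Ly\le\mu^2q^\star$ on $[-\mu,\mu]^M$. By clipping and (15)–(16), there is a constant $C_3$ such that, for all $y$,
$$y^\top\mathcal Ly\le\mu^2q^\star+\frac{\gamma\mu^2M}2+C_3\sum_l\Delta(y_l).$$
Fix $\eta\le\min\{1/2,\theta/C_3\}$. Then
$$\mathcal H(y)\le\mathcal H^\star+\frac{\eta\gamma\mu^2M}{4\theta}-\frac12\sum_l\Delta(y_l).$$
Since $\int e^{-M\Delta/2}\le\int e^{-\Delta/2}<\infty$, this bound and (26) imply
$$\frac{q^\star}M-o(1)\le\frac{2\theta}{\eta\mu^2}\Big(\frac{\log\Xi(a)}{M^2}-\varphi(\mu)\Big)\le\frac{q^\star}M+\frac\gamma2+o(1).$$

By (26), $\Xi(a)\ge e^{-O(M^2)}$, so $O(M^2)$ bits of absolute accuracy determine $\log\Xi(a)$ within one. Using fixed rational approximations of $\mu$ and $\varphi(\mu)$, we obtain $q^\star$ within $\gamma M$ in polynomial time. This solves (MC), and hence P = NP. ∎
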